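# Exactly Unbiased Randomization for Stratified Trials with Varying Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clusters differ in size, a difference of size-weighted means is biased under complete randomization, and an average of such differences over many small strata can be inconsistent. The usual remedy is another estimator. We ask whether the bias can be removed by changing only the randomization. It can if and only if no cluster holds more than half of its stratum; otherwise we find the least possible bias. For generic sizes, every unbiased design must leave the number of treated clusters random. We give a closed-form unbiased design with a variance bound valid for strata of every size. A second construction makes the Hájek estimator exactly unbiased in a paired trial, while keeping the planned assignment with probability tending to one. With $K$ arms the threshold is $1/K$. In large strata, exact unbiasedness is attainable at any allocation ratio with no first-order loss relative to complete randomization.

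*Keywords:* cluster randomization, Hájek estimator, Lahiri–Midzuno sampling, ratio bias

## 1 Introduction

A common analysis of a stratified cluster trial compares treated and control means within each stratum and averages the results. Wang and Hansen (2024) show that this analysis can be inconsistent for the sample average treatment effect (SATE) when strata are small and cluster sizes vary. They recommend the Hájek estimator, which pools strata before forming ratios. Its bias vanishes asymptotically, but its variance depends on differences between strata that the stratumwise comparison cancels.

Both conclusions take complete randomization within strata as given. Yet investigators who know the cluster sizes can choose the randomization. Is there one under which the ordinary difference of weighted means is exactly unbiased?

For a single sample the answer is classical: choose it with probability proportional to its total size (Lahiri 1951; Midzuno 1952). An experiment is harder, because a set and its complement must both give unbiased ratios. Favoring heavy treatment groups also favors light control groups.

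We answer the question for all size configurations. Fixed arm counts permit unbiasedness only under exact size balance (Theorem 1). With random counts, the only obstruction is a cluster that outweighs the rest of its stratum (Theorem 2). In a pair, avoiding this means equal sizes. In a triple, it means only that the sizes satisfy the triangle inequality. We then show how to remove the Hájek estimator's bias from an existing paired design (Theorem 3), and we treat several arms and unequal allocation (Theorems 4 and 5). Proofs are in the Supplementary Material.

## 2 Background, notation, and framework

### 2.1 Related work

Imai, King and Nall (2009) observe that their estimator is unbiased when paired clusters have equal sizes. For unequal sizes, Middleton and Aronow (2015) and Mann, Sales and Gagnon-Bartsch (2024) obtain exact unbiasedness with adjusted Horvitz–Thompson estimators. For the ratio estimator itself, Su and Ding (2021), Bai et al. (2024) and Wang and Hansen (2024) give asymptotic guarantees.

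The closest design remedy is that of Xiong and Higgins (2020). They sample clusters from a larger population with probability proportional to size, and estimate that population's effect. Here the enrolled clusters are fixed, and each must enter an arm. Arkhangelsky et al. (2024) characterize the assignment distributions under which two-way fixed effects regression targets a given average. Theorem 1 is a moment condition of a similar kind.

The probabilities (3) below are Brewer's (1963) first-draw probabilities for sampling two units, and the identity behind their unbiasedness is his. We know of no earlier use of them to remove ratio bias in an experiment.

### 2.2 Notation and assumptions

Cluster $i$ has a known weight $w_i>0$ and fixed potential outcomes $y_{i1},y_{i0}$, with no interference between clusters. Stratum $b$ has at least two clusters and total weight $W_b$. Put $W=\sum_bW_b$ and $\omega_b=W_b/W$. The *share* of $i\in b$ is $a_i=w_i/W_b$. Define
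$$\rho_{bz}=\sum_{i\in b}a_iy_{iz},\qquad \tau_b=\rho_{b1}-\rho_{b0},\qquad \tau=\sum_b\omega_b\tau_b .$$

Let $Z_i$ indicate treatment, and let $p_b=\sum_{i\in b}a_iZ_i$ be the treated share. Let $\hat\rho_{bz}$ be the weighted mean outcome in arm $z$ of stratum $b$, and put $\hat\tau_b=\hat\rho_{b1}-\hat\rho_{b0}$. The Imai–King–Nall (IKN) and fixed effects (FE) estimators are
$$\hat\tau_{\rm IKN}=\sum_b\omega_b\hat\tau_b,\qquad \hat\tau_{\rm FE}=\frac{\sum_b\omega_bp_b(1-p_b)\hat\tau_b}{\sum_b\omega_bp_b(1-p_b)} .$$

Except in Section 4.3, strata are randomized independently. For a single stratum we write $p$ for $p_b$, $n$ for its number of clusters, and $a_{\max}$ for its largest share.

A *design* is a distribution on assignments with both arms nonempty. It is *unbiased* if $E\hat\tau_b=\tau_b$ for all potential outcomes. Comparing coefficients, this means
$$E\frac{Z_i}{p}=E\frac{1-Z_i}{1-p}=1\quad\text{for all } i. \tag{1}$$
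It suffices that each expectation be constant in $i$, since its share-weighted average is one. Mixtures of unbiased designs are unbiased.

## 3 Bias under fixed arm counts

Unbiasedness reduces to a condition on the first two moments of a reweighted design.

**Theorem 1.** *Given a design $P$, let $Q$ be the distribution proportional to $P/\{p(1-p)\}$. Then $P$ is unbiased if and only if*

1. *$E_QZ_i$ is the same for all $i$; and*
2. *$u=a$ minimizes $\operatorname{var}_Q(\sum_iu_iZ_i)$ subject to $\sum_iu_i=1$.*

*Consequently, if an unbiased design always treats the fraction $f$ of the clusters in some fixed nonempty set, then $p=f$ with probability one.*

For generic weights no assignment has $p=f$. Then complete randomization, blocking, and any rerandomization that preserves their counts are all biased. The bias can be exhibited directly.

**Proposition 1.** *Let $y_{i1}=f/(na_i)$ and $y_{i0}=-(1-f)/(na_i)$. Then $\tau_b=1$, while every assignment treating $nf$ clusters gives*
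$$\hat\tau_b=1+\frac{(p-f)^2}{p(1-p)} . \tag{2}$$

Here treatment adds the same amount to every cluster total. The error is never negative, so no choice of assignment probabilities can cancel it.

## 4 Unbiased designs and design-based inference

### 4.1 Existence and precision for arbitrary stratum sizes

Partition a stratum into three groups with shares $q_1,q_2,q_3\le1/2$. The **three-group rule** selects one group, assigns it to an arm by a fair coin, and assigns the other groups to the opposite arm. If some group has share $1/2$, it selects such a group. Otherwise it selects group $g$ with probability
$$\lambda_g\propto\frac{q_g(1-q_g)}{1-2q_g}. \tag{3}$$

**Proposition 2.** *The three-group rule is unbiased, and $\lambda_g\le 2q_g^2/(1-q_g)$. If all three shares are below $1/2$, then also $1-\lambda_1\le(1-2q_1)/(4q_2q_3)$.*

The groups may be formed from any baseline information. The **median design** forms them at random. List the clusters in uniformly random order, and call the first cluster at which the running share reaches $1/2$ the median. Apply the rule to the clusters before the median, the median itself, and those after it. This is possible whenever $a_{\max}\le1/2$.

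Define
$$\Delta=\frac1W\sum_b\Big(2\max_{i\in b}w_i-W_b\Big)_+ .$$

**Theorem 2.** *(a) The least possible worst-case bias is*
$$\min_{\rm designs}\ \max_{y_{iz}\in[0,1]}\big|E\hat\tau_{\rm IKN}-\tau\big|=\Delta .$$
*In particular, a stratum admits an unbiased design if and only if $a_{\max}\le1/2$.*

*(b) If $\Delta=0$ and every stratum uses the median design, then for all potential outcomes $E\hat\tau_{\rm IKN}=\tau$ and*
$$\operatorname{var}(\hat\tau_{\rm IKN})\le\frac{24}{W^2}\sum_b\sum_{i\in b}\sum_{z=0,1}w_i^2(y_{iz}-\rho_{bz})^2 . \tag{4}$$

For bounded outcomes, (4) gives consistency whenever Kish's effective sample size $n_{\rm eff}=W^2/\sum_iw_i^2$ diverges, whatever the number and sizes of the strata. Differences between stratum means do not enter the bound. The lower bound in (a) holds for every average of the $\hat\tau_b$ with nonnegative weights, even data-dependent ones.

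The FE estimator has random stratum weights and needs slightly different probabilities.

**Proposition 3.** *Suppose $\Delta=0$. Modify the median design to select group $g$ with probability $2\lambda_g/\{9q_g(1-q_g)\}$, taken as zero for an empty group. The remaining probability lies in $[0,1/9]$. On that event, assign the whole stratum to one arm, so that it has FE weight zero. If outcomes are bounded and $\max_b\omega_b\to0$, then $\hat\tau_{\rm FE}-\tau\to0$ in probability.*

### 4.2 Variance estimation with many strata

Since the $\hat\tau_b$ are now independent and unbiased, the small-block variance estimator of Pashley and Miratrix (2021) applies. When all $\omega_b<1/2$, it is
$$\hat v=\sum_bc_b(\hat\tau_b-\hat\tau_{\rm IKN})^2,\qquad c_b=\frac{\omega_b^2/(1-2\omega_b)}{1+\sum_{b'}\omega_{b'}^2/(1-2\omega_{b'})}.$$

**Proposition 4.** *Let every stratum use an unbiased design, and put $V=\operatorname{var}(\hat\tau_{\rm IKN})$. Then $E\hat v=V+\sum_bc_b(\tau_b-\tau)^2$. If outcomes lie in $[0,1]$ and $\max_b\omega_b^2/V\to0$, the interval $\hat\tau_{\rm IKN}\pm z_{1-\alpha/2}\sqrt{\hat v}$ has asymptotic coverage at least $1-\alpha$.*

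### 4.3 Removing the bias of the Hájek estimator

Suppose a trial is planned with complete randomization of half the clusters in each stratum, as in a paired trial. The Hájek estimator $\hat\tau_{\rm H}$ is then the difference of weighted means over the whole trial. By Theorem 1, making it unbiased generically requires occasionally breaking every pair. One randomized decision suffices.

Assume $\max_iw_i\le W/2$, and measure shares relative to $W$.

1. Draw the planned assignment $Z$. If its arms have equal weight, keep it.
2. Otherwise, split the heavier arm into two pieces by independent fair coins.
3. Apply the three-group rule to the lighter arm and the two pieces. If it selects the lighter arm, keep $Z$ instead of tossing a new coin.

If a piece has share above $1/2$, replace step 3 by the median design on the whole trial. Call the final assignment $Z'$.

**Theorem 3.** *The estimator $\hat\tau_{\rm H}(Z')$ is exactly unbiased for $\tau$. For an absolute constant $C$ and outcomes in $[0,1]$,*
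$$\Pr(Z'\ne Z)\le Cn_{\rm eff}^{-1/2},\qquad E\{\hat\tau_{\rm H}(Z')-\hat\tau_{\rm H}(Z)\}^2\le Cn_{\rm eff}^{-3/2}.$$

Thus a confidence procedure for the planned trial loses at most $Cn_{\rm eff}^{-1/2}$ in coverage. If the planned mean squared error is of order $n_{\rm eff}^{-1}$, the ratio of the two mean squared errors tends to one. The gain from matching is preserved.

### 4.4 Several arms

Consider one stratum divided into $K\ge2$ nonempty arms $S_1,\dots,S_K$, with shares $p_k$ and weighted means $\hat\rho_k$. Call a design unbiased if each $\hat\rho_k$ is unbiased for $\rho_k=\sum_ia_iy_{ik}$. Equivalently,
$$E\big[1\{i\in S_k\}/p_k\big]=1\quad\text{for all } i,k. \tag{5}$$

**Theorem 4.** *An unbiased $K$-arm design exists if and only if $a_{\max}\le1/K$. In that case there is one under which, with probability one,*
$$|p_k-1/K|<a_{\max}\quad\text{for all } k.$$
*For no $K$ can this bound be replaced by $c\,a_{\max}$ with a constant $c<1$.*

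The median design occasionally isolates one cluster. Theorem 4 shows that in a large stratum such lopsided assignments can be avoided entirely.

### 4.5 Large strata and unequal allocation

The constructions so far rely on symmetry between the arms, which unequal allocation destroys. Instead, place the clusters around a circle and cut it into arcs of the desired lengths. The cuts must then be moved to cluster boundaries. We do so with a rounding error that has mean zero both given the original cut and given the rounded cut.

**Theorem 5.** *There is an absolute constant $C$ with the following properties. Let $\pi_1,\dots,\pi_K>0$ sum to one, and suppose $a_{\max}\le\min_k\pi_k/C$.*

*(a) For every circular ordering of the clusters, there is an unbiased design whose arms are arcs and always satisfy $|p_k-\pi_k|\le Ca_{\max}$.*

*(b) Let the ordering be uniformly random. Let $n\to\infty$ with $\pi$ fixed, $na_{\max}$ bounded, and outcomes in $[0,1]$. The design can be coupled with complete randomization (CR) with any counts $n_k$ satisfying $|n_k-n\pi_k|\le1$, so that*
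$$E(\hat\rho_k-\hat\rho_k^{\rm CR})^2=O\{(\log n/n)^{3/2}\}.$$
*The same holds for the median design with $\pi=(1/2,1/2)$.*

The right side is $o(1/n)$. Limit distributions and first-order mean squared errors under complete randomization therefore carry over.

## 5 Empirical example: the OSNAP trial

Wang and Hansen (2024, Table 1) list ten pairs of after-school sites, with 1,448 children in all. The within-pair size differences total 388, so $\Delta=0.268$. No randomization within these pairs brings the worst-case bias of stratum averaging below 26.8% of the outcome range.

Merging consecutive pairs in that table gives five strata with $\Delta=0$. Table 1 shows one unbiased design.

*Table 1. Three-group designs for the merged strata. Sites are labeled by size, and probabilities are rounded.*

| Pairs | Groups | Selection probabilities |
|---|---|---|
| 1, 2 | {320}, {142}, {68, 110} | 1, 0, 0 |
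| 3, 4 | {43, 95}, {75}, {80} | 0.838, 0.076, 0.085 |
| 5, 6 | {38, 67}, {52}, {55} | 0.972, 0.013, 0.015 |
| 7, 8 | {39, 39}, {38}, {46} | 0.893, 0.045, 0.062 |
| 9, 10 | {34, 36}, {31}, {40} | 0.978, 0.008, 0.013 |

Following those authors, impute an effect of 3.6 on each site total. Enumerating assignments within each stratum then gives the IKN estimator zero bias and a root mean squared error of about 0.010. For the paired design they report 0.013 for IKN and 0.009 for Hájek. The comparison is only illustrative, because the strata differ and we use the rounded published outcomes.

## 6 Discussion

The inconsistency of stratum averaging depends on the randomization as well as on the estimator. In unequal pairs it cannot be avoided. In strata with no majority cluster, a closed-form randomization removes the bias at every sample size.

The results have limits. Weights must be known before assignment, and arm counts must be allowed to vary. We have not optimized the constants or evaluated the one in Theorem 5. Theorem 3 is meant for large trials, since its modification can be frequent in a small one. Finally, we do not claim that these designs minimize mean squared error.

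## Supplementary Material: Proofs

### S.1 Theorem 1 and Proposition 1

By (1), $P$ is unbiased exactly when $E_Q[Z_i(1-p)]$ and $E_Q[(1-Z_i)p]$ are constant in $i$. The second requirement says that $E_Q[Z_ip]$ is constant. Given this, the first says that $E_QZ_i$ is constant.

Unbiasedness is therefore equivalent to constancy of both $E_QZ_i$ and $\operatorname{cov}_Q(Z_i,p)$. The latter is the first-order condition for $u=a$ in the convex problem of item 2.

For the last assertion, take $u$ uniform on the fixed set. Then $\operatorname{var}_Q(p)\le0$, so $p=E_Qp=E_QZ_i=f$ almost surely under $Q$. The same holds under $P$, which has the same support.

In Proposition 1, $\tau_b=\sum_i1/n=1$. Also $\hat\tau_b=f^2/p+(1-f)^2/(1-p)$, which equals (2). ∎

### S.2 Proposition 2

If a group of share $1/2$ is selected, then $p=1/2$ and $EZ_i=1/2$. Both (1) and the first bound follow.

Otherwise, for $i$ in group $h$,
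$$E\frac{Z_i}{p}=\frac12\sum_g\frac{\lambda_g}{1-q_g}+\frac{\lambda_h}{2}\cdot\frac{1-2q_h}{q_h(1-q_h)}.$$
By (3) this does not depend on $h$. The control arm is symmetric, so (1) holds.

Put $x_g=1-2q_g>0$, so that $\sum_gx_g=1$, and put $\Sigma=\sum_g1/x_g$. Then $\lambda_g=(1/x_g-x_g)/(\Sigma-1)$, and
$$\Sigma-1=\frac{(x_1+x_2)(x_1+x_3)(x_2+x_3)}{x_1x_2x_3}.$$
We have $x_2+x_3=2q_1$ and $(x_1+x_2)(x_1+x_3)=x_1+x_2x_3=4q_2q_3$. Hence
$$\lambda_1=2(1-q_1)\frac{x_2x_3}{x_1+x_2x_3}.$$
The first bound follows from $x_2x_3\le q_1^2$ and $x_1+q_1^2=(1-q_1)^2$. The second follows from $2(1-q_1)\ge1$. ∎

### S.3 Theorem 2

*Part (b).* Unbiasedness holds given the ordering, by Proposition 2. Fix a stratum and an arm $z$. Put $\gamma_i=a_i(y_{iz}-\rho_{bz})$ and $\Gamma(G)=\sum_{i\in G}\gamma_i$. The $\gamma_i$ sum to zero.

If group $G_g$ is selected, then $\hat\rho_{bz}-\rho_{bz}$ equals $\Gamma(G_g)/q_g$ or $-\Gamma(G_g)/(1-q_g)$. Since $q_g\le1/2$ and $\lambda_g\le4q_g^2$,
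$$\operatorname{var}(\hat\rho_{bz})\le4E\sum_g\Gamma(G_g)^2 .$$

Let $\gamma_{(j)}$ be the $j$th value in the random ordering, and let $\Gamma_j=\sum_{l\le j}\gamma_{(l)}$. The process $\Gamma_j^2-\sum_{l\le j}\gamma_{(l)}^2$ starts at zero. Its increment $2\Gamma_j\gamma_{(j+1)}$ has conditional mean $-2\Gamma_j^2/(n-j)$, so it is a supermartingale.

Let $L$ and $R$ be the groups before and after the median $m$. The median's position is a bounded stopping time, so
$$E\,\Gamma(R)^2=E\,\Gamma(L\cup\{m\})^2\le E\sum_{i\notin R}\gamma_i^2 .$$
In the reversed ordering, $m$ is the first cluster at which the running share exceeds $1/2$. The same argument gives $E\,\Gamma(L)^2\le E\sum_{i\notin L}\gamma_i^2$. Therefore
$$E\sum_g\Gamma(G_g)^2\le\sum_i\gamma_i^2+2E\gamma_m^2\le3\sum_i\gamma_i^2 .$$
Now (4) follows from $\operatorname{var}(\hat\tau_b)\le2\sum_z\operatorname{var}(\hat\rho_{bz})$ and independence across strata.

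*Part (a).* In each stratum with a cluster $m$ of share above $1/2$, give $m$ the outcomes $(y_{m1},y_{m0})=(1,0)$ and give the other clusters $(0,1)$. Set all outcomes to zero in the remaining strata. Then $\tau=\Delta$.

If $m$ is treated, every control in its stratum shows 1. If $m$ is a control, every treated cluster in its stratum shows 0. Thus every $\hat\tau_b\le0$ under every assignment, which proves the lower bound.

For the upper bound, use the median design where there is no majority cluster. Elsewhere, assign $m$ against the rest by a fair coin. If $t$ is the effect in $m$ and $t'$ is the weighted mean effect in the rest, the absolute bias is $(a_m-1/2)|t-t'|\le2a_m-1$. Summing with weights $\omega_b$ gives $\Delta$. ∎

### S.4 Propositions 3 and 4

In Proposition 3, the selection probabilities sum to $8/9$ if a group has share $1/2$. Otherwise, in the notation of S.2, they sum to $8\Sigma/\{9(\Sigma-1)\}$. This lies in $[8/9,1]$ because $\Sigma\ge9$.

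Selecting group $g$ gives $p_b(1-p_b)=q_g(1-q_g)$. By Proposition 2, the numerator and denominator of $\hat\tau_{\rm FE}$ therefore have means $2\tau/9$ and $2/9$. Both have variance $O(\max_b\omega_b)$, which proves consistency.

In Proposition 4,
$$E(\hat\tau_b-\hat\tau_{\rm IKN})^2=(1-2\omega_b)\operatorname{var}(\hat\tau_b)+V+(\tau_b-\tau)^2 .$$
Multiplying by $c_b$ and summing gives $E\hat v$.

Put $\omega=\max_b\omega_b$. Since $V\le\omega$, the hypothesis implies $\omega\to0$, so $c_b/\omega_b^2\to1$ uniformly. The independent terms $\omega_b(\hat\tau_b-\tau_b)$ are bounded by $2\omega=o(\sqrt V)$, so Lindeberg's theorem gives asymptotic normality.

The sum $T=\sum_b\omega_b^2(\hat\tau_b-\tau)^2$ has $ET\ge V$ and $\operatorname{var}T\le4\omega^2ET$. Hence $T/ET\to1$ in probability. Replacing $\tau$ by $\hat\tau_{\rm IKN}$ changes $\sqrt T$ by at most $\sqrt\omega\,|\hat\tau_{\rm IKN}-\tau|=o_p(\sqrt V)$. Thus $\hat v/V\ge1-o_p(1)$, and the coverage claim follows. ∎

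### S.5 Theorem 3

Put $\sigma_i=2Z_i-1$, and generate the split with independent fair signs $\eta_i$, one per cluster. Condition on these signs and on the unordered pair of planned arms. Which arm is treated is still a fair coin, and it serves as the rule's coin when $Z$ is kept. Every branch of the procedure is thus conditionally unbiased, by Proposition 2.

Let $a_i=w_i/W$ and $\gamma_{iz}=a_i(y_{iz}-\rho_z)$, where $\rho_z$ is the overall weighted mean. Each of the three vectors $c\in\{a,\gamma_{\cdot1},\gamma_{\cdot0}\}$ has $\|c\|^2\le1/n_{\rm eff}$. Let $D$ be the largest of the nine quantities
$$\Big|\sum_ic_i\sigma_i\Big|,\qquad\Big|\sum_ic_i\eta_i\Big|,\qquad\Big|\sum_ic_i\sigma_i\eta_i\Big| .$$

The planned design can be generated by pairing at random within strata and tossing a coin in each pair. A weighted sum of independent fair signs has fourth moment at most three times its squared variance. Each of the nine quantities therefore has fourth moment at most $12\|c\|^4$, and $ED^4\le108/n_{\rm eff}^2$.

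The signs $(\sigma_i,\eta_i)$ define four cells. Each cell $G$ satisfies $|\sum_{i\in G}c_i-\frac14\sum_ic_i|\le3D/4$.

Suppose $D\le1/6$. Every cell then has share in $[1/8,3/8]$, and its weighted mean of $y_{iz}$ is within $6D$ of $\rho_z$. The lighter arm has $1-2q_1\le D$, so by Proposition 2 the conditional probability of a change is at most $16D$. All arms of $Z$ and $Z'$ are unions of cells, so the two estimates differ by at most $24D$.

Both bounds hold trivially if $D>1/6$. Hence $\Pr(Z'\ne Z)\le16ED$, and the mean squared difference is at most $16\cdot24^2ED^3$. Jensen's inequality completes the proof. ∎

### S.6 Theorem 4

Let $k(i)$ be the arm containing $i$. Summing (5) over $k$ gives $E[1/p_{k(i)}]=K$. Since $p_{k(i)}\ge a_i$, we need $a_i\le1/K$.

Conversely, suppose $a_{\max}\le1/K$. Call a partition *admissible* if $|p_k-1/K|<a_{\max}$ for all $k$; its parts are then nonempty. Associate with it the vector $v_i=a_i/(Kp_{k(i)})$.

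If $a$ is a convex combination of such vectors, draw a partition with those probabilities and label its parts uniformly at random. This gives (5). By the separating hyperplane theorem, it suffices to find, for each $y\in\mathbb R^n$, an admissible partition with $y^\top v\ge y^\top a$.

Sort the clusters by decreasing $y_i$. For $0\le k\le K$, let $r_k$ be the largest running share not exceeding $k/K$. Then $k/K-a_{\max}<r_k\le k/K$, so cutting at these points gives an admissible partition. Its weighted means satisfy $\bar y_1\ge\dots\ge\bar y_K$. Summation by parts gives
$$y^\top v-y^\top a=\sum_{k=1}^K\Big(\frac1K-p_k\Big)\bar y_k=\sum_{k=1}^{K-1}\Big(\frac kK-r_k\Big)(\bar y_k-\bar y_{k+1})\ge0 .$$

For sharpness, take $Km$ clusters of share $h=(1-\epsilon)/(Km)$ and one of share $\epsilon<h$. If every arm always held $m$ large clusters, the small cluster's arm would always have share above $1/K$. This contradicts $E[1/p_{k(i)}]=K$. So with positive probability some arm holds at most $m-1$ large clusters, and its share is at most $1/K-h+\epsilon$. Let $\epsilon\to0$. ∎

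### S.7 Theorem 5

#### S.7.1 A rounding lemma

**Lemma 1.** *There is an absolute $\epsilon_0\in(0,1/4]$ with the following property. Let $s_j=j+d_j$ for $j\in\mathbb Z$, with $|d_j|\le\epsilon_0$. Then there are probability distributions $\kappa(\cdot\mid u)$ on $\{u-2,\dots,u+2\}$, for $u\in\mathbb Z$, such that*
$$\sum_j(s_j-u)\kappa(j\mid u)=0,\qquad\sum_j(s_j-u)^2\kappa(j\mid u)=2\qquad\text{for all }u, \tag{6}$$
$$\sum_u(s_j-u)\kappa(j\mid u)=0\qquad\text{for all }j. \tag{7}$$
*If $d$ has period $M$, then $\kappa(j+M\mid u+M)=\kappa(j\mid u)$.*

*Proof.* Let $L_{u,j}$ be the Lagrange basis polynomials for the nodes $s_{u-2},\dots,s_{u+2}$. Put $\kappa^0(j\mid u)=\frac15\sum_{r=-2}^2L_{u,j}(u+r)$ for $|j-u|\le2$, and zero otherwise. Interpolation is exact for quadratics, so these weights sum to one and satisfy (6). It remains to cancel the residuals $R_j=\sum_u(s_j-u)\kappa^0(j\mid u)$.

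For an integer $J$ and any $N\ge J+1$, define
$$t_J=\sum_{u\le N}\sum_j(s_j-s_J)_+(s_j-u)\kappa^0(j\mid u)-2\big(N+\tfrac12-s_J\big).$$
The inner sum is zero for $u\le J-2$, and by (6) it is two for $u\ge J+2$. So $t_J$ does not depend on $N$, and it involves only $d_{J-3},\dots,d_{J+3}$. When $d=0$, we have $t_J=\frac25+1+\frac85-3=0$.

For a sequence $f$, put
$$(Hf)_l=\frac{f_{l+1}-f_l}{s_{l+1}-s_l}-\frac{f_l-f_{l-1}}{s_l-s_{l-1}} .$$
The operator $H$ annihilates constants and the sequence $s$. It maps $J\mapsto(s_j-s_J)_+$ to the indicator sequence $\delta_j$. Using one large $N$ for three consecutive values of $t$, we obtain $Ht=R$.

Let $I_J=\{J-1,\dots,J+2\}$. Define
$$D_J(j)=(s_{J+1}-s_{J-1})\prod_{l\in I_J\setminus\{j\}}(s_j-s_l)^{-1}\quad\text{for }j\in I_J,$$
and $D_J(j)=0$ otherwise. This is a multiple of a third divided difference, so it annihilates quadratics in $s_j$. Direct substitution gives $(s_j-s_{J+2})D_J(j)=(H\delta_J)_j$.

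With $\beta_J=s_{J+2}-J$, set
$$\kappa(j\mid u)=\kappa^0(j\mid u)-(1-\beta_u)t_uD_u(j)-\beta_{u-1}t_{u-1}D_{u-1}(j).$$
The support, the total mass and (6) are preserved. Since $(1-\beta_J)(s_j-J)+\beta_J(s_j-J-1)=s_j-s_{J+2}$, the left side of (7) equals
$$R_j-\sum_Jt_J(H\delta_J)_j=R_j-(Ht)_j=0 .$$

Finally, each of the five numbers $\kappa(u+r\mid u)$ is a continuous function of $d_{u-4},\dots,d_{u+3}$. These functions are the same for every $u$ and equal $1/5$ at zero. They are therefore positive if $\epsilon_0$ is small enough. Periodicity follows from the same observation. ∎

#### S.7.2 The proof of Theorem 5

*Construction.* Take $C=6/\epsilon_0$ and $M=\lfloor2\epsilon_0/a_{\max}\rfloor$. Then $M\ge\epsilon_0/a_{\max}$ and $M\pi_k\ge6$. Choose integers $m_k\ge5$ with sum $M$ and $|m_k-M\pi_k|\le1$.

Lay the clusters in the given order on a circle of circumference $M$, with lengths $Ma_i\le2\epsilon_0$, and extend periodically to the line. Let $s_j$ be the cluster boundary nearest to the integer $j$, breaking ties to the left. Lemma 1 applies to these points.

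Draw $U$ uniformly from $\{0,\dots,M-1\}$, and put $U_k=U+m_1+\dots+m_k$. Given $U$, draw $A_k\sim\kappa(\cdot\mid U_k)$ independently for $0\le k<K$. Put $A_K=A_0+M$. Arm $k$ consists of the clusters between $s_{A_{k-1}}$ and $s_{A_k}$. It is nonempty because $m_k\ge5$.

With $e_k=s_{A_k}-U_k$, we have $e_K=e_0$ and
$$Mp_k=m_k+e_k-e_{k-1}.$$
Hence $|p_k-\pi_k|\le6/M\le Ca_{\max}$. Call this distribution $Q$. The design is $P\propto Q\prod_kp_k$.

*Part (a).* Fix $k$ and put $F=\prod_{l\ne k}p_l$. This polynomial has degree at most two in each of $e_0,\dots,e_{K-1}$. It has degree at most one in each of $e_{k-1}$ and $e_k$. By conditional independence and (6),
$$E_Q(F\mid U,A_k)=E_QF+c\,e_k$$
for a constant $c$.

Write $\equiv$ for congruence modulo $M$. Periodicity and (7) give
$$Q(A_k\equiv j)=\frac1M\sum_u\kappa(j\mid u),\qquad E_Q[e_k1\{A_k\equiv j\}]=0 .$$
The same statements hold with $A_{k-1}$ and $e_{k-1}$ in place of $A_k$ and $e_k$. Therefore
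$$E_Q[F1\{A_{k-1}\equiv j\}]=E_Q[F1\{A_k\equiv j\}]\quad\text{for all }j. \tag{8}$$

On passing from one cluster to the next, $1\{i\in S_k\}$ rises by one if the arc starts at that boundary and falls by one if it ends there. By (8), $E_Q[F1\{i\in S_k\}]$ is the same for adjacent clusters, and hence for all clusters. It is proportional to $E_P[1\{i\in S_k\}/p_k]$, whose share-weighted average is one. This proves (5).

*Part (b).* By (6), $E_Q(\prod_kp_k\mid U)$ is constant. So under $P$, the variable $U$ is uniform and independent of the random ordering. Starting after position $\lfloor nU/M\rfloor$, assign consecutive runs of $n_1,\dots,n_K$ clusters to the arms. This is complete randomization.

Hoeffding (1963) shows that a sum of $\ell$ draws without replacement, from numbers in an interval of length $h$, differs from its mean by more than $t$ with probability at most $2\exp\{-2t^2/(\ell h^2)\}$. Apply this to $a_i$ and to $\gamma_{ik}=a_i(y_{ik}-\rho_k)$, with $h=a_{\max}$ and $t=2h\sqrt{\ell\log n}$. By a union bound, outside an event of probability $O(n^{-2})$, every circular run $G$ of every length $\ell$ satisfies
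$$\Big|\sum_{i\in G}a_i-\frac\ell n\Big|+\max_k\Big|\sum_{i\in G}\gamma_{ik}\Big|=O\Big(\frac{\sqrt{\ell\log n}}{n}\Big). \tag{9}$$

The $k$th cut of our design has running share $U/M+\pi_1+\dots+\pi_k+O(1/n)$. By (9), it lies within $O(\sqrt{n\log n})$ positions of the corresponding CR cut. Apply (9) again to the runs between corresponding cuts. The two sums $\sum_{i\in S_k}\gamma_{ik}$ then differ by $O\{(\log n/n)^{3/4}\}$.

Each of these sums is $O(\sqrt{\log n/n})$, and each arm's share is $\pi_k+O(\sqrt{\log n/n})$. Since $\hat\rho_k-\rho_k=\sum_{i\in S_k}\gamma_{ik}/p_k$, the two estimates differ by $O\{(\log n/n)^{3/4}\}$. On the exceptional event they differ by at most one. Squaring and taking expectations gives the claim.

The median design selects the median cluster with probability at most $4a_{\max}^2=O(n^{-2})$. Otherwise it cuts the list at a running share within $a_{\max}$ of $1/2$, and a fair coin determines the arm $k$ of the initial segment. Let CR give the first $n_k$ clusters to that arm. The preceding argument then applies. ∎
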